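# What can a linear forecast decide? The approximation power of the bilevel approach to product placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel approach of Muñoz, Pineda and Morales to product placement, a linear model forecasts the nodal demands and a minimum-cost flow problem turns the forecast into stock levels. We ask which stocking rules can be obtained in this way. On a given two-way network there is a threshold. If shipping to a store from every node is cheaper than stocking it, the total stock is linear wherever that store is stocked. Beyond the threshold, linear forecasts approximate every Lipschitz rule of $d$ features at that store within $O(m^{-1/d})$, where $m$ is an explicit ratio of costs. We then determine the best accuracy over all networks. With $n$ nodes, forecasts bounded by $M$ and integer costs bounded by $C$, the worst-case uniform error for rules of smoothness $\beta$ is

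$$\Theta\big((n\min\{n,\log M,\log C\})^{-\beta/d}\big),$$

once $M$ and $C$ exceed a fixed power of $n$. In particular, one fixed flow problem with $O(\varepsilon^{-d/(2\beta)})$ variables attains accuracy $\varepsilon$ when only its right-hand side is learned. This is the square root of the size previously known for approximation by linear programs.

## 1. Introduction

Many data-driven decisions are made in two steps. A model predicts the uncertain parameters from contextual information, and an optimization problem converts the prediction into an action. A growing literature trains the first step on the cost of the second [1, 2]. The prediction then acts as a control input, and what matters is the set of decision rules it can induce.

Muñoz, Pineda and Morales [1] cast this training as a bilevel program and apply it, with a linear forecast, to the product placement problem of [3]. They compare it with the linear decision rules of [4] in one special case, where every arc costs more than any placement. There, the induced rule is the positive part of a linear function.

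This raises a question that does not seem to have been asked: *how nonlinear can the rule be on a network where shipping is actually used?* We answer it in three parts.

- **For a given network**, we show that a shortest route computes a weighted median of affine functions. A long route with cheap legs therefore makes the linear forecast a universal approximator, with no need to design the network or its costs (Section 4.1).
- **For all networks**, we prove a lower bound on the approximation error in terms of the topology, the precision of the costs and the range of the forecasts. This range is what the big-M constant of [1] limits (Section 4.2).
- **For the best network**, we match the lower bound up to a constant factor, for every smoothness and every number of features (Section 4.3).

Section 2 states the problem and Section 3 develops the tools. Section 5 gives a small example, and Section 6 concludes.

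## 2. Mathematical framework and related work

Consider a network with $n\ge2$ nodes and node-arc matrix $A$. Let $g\ge0$ be the shipping costs, $h>0$ the placement costs and $r>h$ the shortage penalties. Placing $z$ when demand turns out to be $y$ costs

$$c(z;y)=h^Tz+\min_{f,p\ge0}\{g^Tf+r^Tp:\ Af\le z-y+p\}.$$

Given a forecast $\hat y\in\mathbb R^n$, the placement is obtained from the surrogate problem

$$\min_{z,f\ge0}\ h^Tz+g^Tf\quad\text{s.t.}\quad Af\le z-\hat y. \tag{1}$$

We assume throughout the non-anticipativity condition of [1]:

**(U)** For every $\hat y$, the optimal placement $z(\hat y)$ in (1) is unique.

The context is $x=(1,\xi)$ with $\xi\in[0,1]^d$. The bilevel approach (BL) chooses $W\in\mathbb R^{n\times(d+1)}$ to minimize $\sum_i c(z(Wx_i);y_i)$, and then uses the rule $z(Wx)$. As in [1], forecasts may be negative, in which case (1) treats them as supplies.

For $\beta>0$, let $\mathcal H^\beta$ be the set of nonnegative functions on $\mathbb R^d$ with Hölder norm at most one. That is, the derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by one, and those of order $k$ are $(\beta-k)$-Hölder with constant one. For a node $o$, called the *store*, define

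$$E_M(o)=\sup_{\varphi\in\mathcal H^\beta}\ \inf_{W}\ \max_{\xi\in[0,1]^d}\|z(Wx)-\varphi(\xi)e_o\|_1. \tag{2}$$

The infimum is over all $W$ with $\|Wx\|_\infty\le M$ on the cube, where $1\le M\le\infty$. The network and its costs are fixed before $\varphi$ is chosen. All implied constants in this paper depend only on $\beta$ and $d$.

The cost $c$ is Lipschitz in $z$ for the $\ell_1$ norm, with constant $\max_b r_b$. Hence (2) controls the excess expected cost of the best linear forecast whenever the optimal policy is $\varphi e_o$. This happens, for instance, when demand arises only at the cheapest node $o$ and its newsvendor quantile belongs to $\mathcal H^\beta$.

The bound $M$ also has a computational meaning. The big-M reformulation in [1] bounds the lower-level variables and slacks. When imposed at all contexts, such a bound is equivalent to ours up to a factor polynomial in the size of the network.

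Several works ask whether *some* point forecast yields the optimal decision in each context [5, 6, 7]. They do not restrict how that forecast depends on the context. Linear predictions of right-hand sides are trained in [8], with an emphasis on feasibility.

The closest work we know is that of Jin et al. [9], who prove that solution functions of optimization problems are universal approximators. For integer smoothness $\beta$, their multilayer architecture of linear programs attains accuracy $\varepsilon$ with $O(\varepsilon^{-d/\beta})$ variables and constraints. For deep ReLU networks with $n$ weights, the optimal rate is $n^{-2\beta/d}$ [10, 11, 12, 13]. The converse problem of computing flows by neural networks is treated in [14].

Our proofs borrow several ideas. Bit extraction is due to [15]. Its use in approximation, the multiscale polynomial expansion and the median of shifted approximations come from [10–13], as does the counting approach to lower bounds. The lattice count in Section 4.2 is in the spirit of [16]. Appendix A adapts the Radon-transform and discrepancy arguments used for shallow neural networks [17, 18]. Weighted medians are known to solve transport problems on a circle [19]. Finally, Section 3.3 has antecedents in Zadeh's networks and their descendants [20, 21], in the simulation of Boolean circuits by flows [22], and in circuits with restricted fan-out [23].

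Our results differ from these works as follows:

- In contrast to [5–7], the forecast is linear, so the optimization problem must supply all the nonlinearity.
- In contrast to [9], we use a single flow problem with a fixed matrix and fixed costs. Its size is $O(\varepsilon^{-d/(2\beta)})$, and we prove that no flow problem of the form (1) does better.
- In contrast to [10–13], there are no hidden weights to learn, and an intermediate quantity can be neither copied nor amplified, because flow is conserved.

## 3. Solution strategy

We prescribe a flow that performs the desired computation and certify its optimality with node prices.

### 3.1. Basic properties of the surrogate problem

Add a root node $0$. For each node $b$, add a *placement arc* $0\to b$ of cost $h_b$ and a *disposal arc* $b\to0$ of cost zero. Then (1) is a minimum-cost flow problem, with dual

$$\max\ \hat y^T\alpha\quad\text{s.t.}\quad 0\le\alpha\le h,\qquad \alpha_v-\alpha_u\le g_{uv}\ \text{ for every arc }u\to v. \tag{3}$$

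A feasible flow and feasible prices $\alpha$ are optimal if and only if every arc carrying flow has a tight constraint in (3). We write $\hat y(S)=\sum_{b\in S}\hat y_b$. Connectivity and cycles are understood without regard to orientation, and the cost of a cycle counts backward arcs negatively.

**Proposition 1.** *Condition (U) holds if no cycle through a placement arc has zero cost. Moreover, under (U):*

1. *The map $z$ is linear on the set of forecasts for which a given $\alpha$ is optimal.*
2. *The signs of $\hat y(S)$, over all connected node sets $S$, determine an optimal $\alpha$.*
3. *$\|z(\hat y)-z(\hat y')\|_1\le\|\hat y-\hat y'\|_1$.*

*Proof.* The difference of two optimal flows decomposes conformally into cycles. Each has zero cost, since otherwise one of the two flows could be improved. This proves the first assertion.

The feasible triples $(\hat y,z,f)$ complementary to $\alpha$ form a convex cone. By (U), $z$ is additive and positively homogeneous on its projection, which gives item 1.

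Every forecast has an optimal spanning tree. The flow on a tree arc is $\pm\hat y(S)$, where $S$ is the connected set that the arc separates from the root. The tree stays optimal while these signs are unchanged, which gives item 2.

On the closed cone where a tree is optimal, the nonzero coordinates of $z$ are sums of $\hat y$ over disjoint sets. Finitely many such cones cover $\mathbb R^n$, which gives item 3. ∎

A cycle visits the root at most once. Replacing $h_b$ by $h_b+\delta b$, for $b=1,\dots,n$, therefore ensures (U) for all small $\delta>0$.

The feasible set of (3) is compact and closed under coordinatewise maxima. Its greatest element is optimal for every $\hat y\ge0$. By item 1, *nonnegative forecasts produce only linear rules*, so negative forecasts are essential in what follows.

### 3.2. Routes compute medians

Call a network *two-way* if it is connected and every arc has a reverse arc of equal cost. Let $\operatorname{dist}$ denote the cheapest shipping cost. Call $o$ *undominated* if

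$$h_o<h_b+\operatorname{dist}(b,o)\quad\text{for all }b\ne o.$$

Under (U), a dominated node is never stocked. For an undominated store in a two-way network, put

$$\rho=\max_b\operatorname{dist}(b,o),\qquad \bar g=\max_{u\to v} g_{uv},$$

and, when $\rho>h_o$,

$$\Delta=\min\{\rho-h_o,\ \min_bh_b\},\qquad m=\Delta/\bar g. \tag{4}$$

Suppose $m\ge4$. Take a shortest route $o=v_0,v_1,\dots$ to a farthest node, and let $g_k$ be the cost of leg $k$, which joins $v_{k-1}$ and $v_k$. Mark off three consecutive pieces:

- The *first* is the shortest initial piece of length at least $h_o-\Delta/2$. Write its length as $h_o-\pi$, so that $\Delta/4<\pi\le\Delta/2$.
- The *middle* is any following piece of length at most $\Delta/4$.
- The *last* is the longest following piece of length at most $\pi$. Write its length as $\pi-\theta$ and its endpoint as $v_{k^*}$.

Since $\rho\ge h_o+\Delta$, the route continues beyond $v_{k^*}$. Hence $0\le\theta<\bar g$. Let $\operatorname{Sign}$ be the set-valued sign function, with $\operatorname{Sign}(0)=[-1,1]$.

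**Proposition 2.** *Assign an arbitrary affine function $t_k(\xi)$ to each middle leg. Let $\zeta\ge0$ be a bounded function on the cube such that*

$$\theta\in\sum_{k\ \mathrm{middle}}g_k\operatorname{Sign}\big(t_k(\xi)-\zeta(\xi)\big)\quad\text{for all }\xi. \tag{5}$$

*Then $z(Wx)=\zeta(\xi)e_o$ on the cube for some $W$.*

*Proof.* On the first and last pieces, let $t_k$ be a constant larger than $\sup\zeta$. Forecast $t_1$ at $o$, $t_{k+1}-t_k$ at $v_k$ for $0<k<k^*$, $-t_{k^*}$ at $v_{k^*}$, and zero elsewhere. This forecast is linear in $x$.

Stock $\zeta$ at $o$, send the signed amount $t_k-\zeta$ toward the store on leg $k$, and dispose of $\zeta$ at $v_{k^*}$. Every node is then balanced.

Choose $s_k\in\operatorname{Sign}(t_k-\zeta)$ so that the sum of $g_ks_k$ over the middle legs is $\theta$. On the other legs, $s_k=1$. Set

$$\alpha_o=h_o,\qquad \alpha_{v_k}=\alpha_{v_{k-1}}-g_ks_k.$$

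The price falls to $\pi$ on the first piece. It stays in $[0,3\Delta/4]$ on the middle piece, where it ends at $\pi-\theta$. It then falls to zero at $v_{k^*}$.

Because the route is shortest, these prices are 1-Lipschitz for $\operatorname{dist}$. Extend them to all nodes by

$$\alpha_b=\max\Big\{0,\ \max_{0\le k\le k^*}\big(\alpha_{v_k}-\operatorname{dist}(v_k,b)\big)\Big\}.$$

The extension is 1-Lipschitz, so it satisfies the arc constraints in (3). For $b\ne o$, a term from the first piece is at most $h_o-\operatorname{dist}(o,b)<h_b$. Every other term is at most $3\Delta/4<h_b$. Thus $\alpha$ is feasible, and it is complementary to the flow by construction. ∎

### 3.3. Networks simulate split circuits

A *gate* receives a number $\sigma$ and emits the two numbers $\sigma^+=\max\{\sigma,0\}$ and $\sigma^-=\max\{-\sigma,0\}$. A *signal* is an affine function of $\xi$, called its *bias*, plus a sum of emitted numbers with coefficients $\pm1$.

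A *split circuit* is an acyclic collection of gates, each receiving a signal, together with an output signal $\sigma_{\rm out}$. **Each emitted number may be used at most once.**

The *wiring* of a circuit is everything except the biases. The *depth* of a gate is the number of gates on a longest chain ending at it. The *magnitude* of a circuit is the largest absolute value of a bias on the cube.

**Proposition 3.** *Fix a wiring with $s$ gates of depth at most $D$, and let $n\ge2s+3$. There is a network satisfying (U), with $n$ nodes, at most $2n$ arcs and integer costs at most $6n4^D$, that has the following property. For all biases of magnitude at most $\mu$, some $W$ satisfies*

$$z(Wx)=\sigma_{\rm out}(\xi)^+e_o,\qquad \|Wx\|_\infty\le2(s+2)\mu\qquad\text{on the cube.}$$

*Proof.* **Nodes and arcs.** Create two nodes $v,\bar v$ for each gate $v$, as well as a hub $H$, a store $o$ and a source. Pad with isolated nodes. The pair $(H,o)$ plays the role of $(w,\bar w)$ for the output signal.

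Each gate node $u$ has an arc $u\to P(u)$ for its surplus and an arc $Q(u)\to u$ for its deficit. Their ends are chosen as follows:

- If $\sigma_v^+$ enters the signal of $w$ with coefficient $+1$, set $P(v)=w$ and $Q(\bar v)=\bar w$.
- If $\sigma_v^-$ enters the signal of $w$ with coefficient $+1$, set $P(\bar v)=w$ and $Q(v)=\bar w$.
- For coefficient $-1$, exchange $w$ and $\bar w$. For an unused number, replace both by $H$.

**Costs.** Both arcs of a gate node of depth $l$ cost $\epsilon_l=4^{-l}$. Add an arc of cost one from the source to $H$, and an arc of cost zero from $o$ to $H$. Put $h_o=1+\epsilon_D/2$. Give the other nodes the placement costs $2+i\epsilon_D/(2n)$, $i=1,\dots,n-1$, and set every penalty to $3$.

In units of $\epsilon_D$, shipping costs are integers and placement costs have distinct nonzero fractional parts. Proposition 1 therefore gives (U). In units of $\epsilon_D/(2n)$, all costs are integers of the stated size.

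**Flow.** If $a_v$ is the bias of gate $v$, forecast $-a_v$ at $v$ and $a_v$ at $\bar v$. Forecast $a_{\rm out}$ at $o$. In order of depth, let each gate node send its surplus to $P$ or draw its deficit from $Q$. By induction, just before doing so, $v$ holds $\sigma_v$ and $\bar v$ holds $-\sigma_v$.

The store ends up holding $-\sigma_{\rm out}$. It stocks $\sigma_{\rm out}^+$ and sends $\sigma_{\rm out}^-$ to the hub. Since emitted numbers are used at most once,

$$|\sigma_{\rm out}|+\sum_v|\sigma_v|\le(s+1)\mu+\sum_v|\sigma_v|.$$

The hub receives the net amount $\sigma_{\rm out}^+-a_{\rm out}$, whose absolute value is thus at most $T=(s+2)\mu$. Forecast $T$ at the hub and $-2T$ at the source. The source covers the deficit of the hub and disposes of the rest.

**Prices.** Give price zero to the source and the isolated nodes, and price one to the hub. Set $\alpha_o=h_o$ if $\sigma_{\rm out}>0$, and $\alpha_o=1$ otherwise. In decreasing order of depth, set

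$$\alpha_u=\begin{cases}\alpha_{Q(u)}+\epsilon_l&\text{if }u\text{ has a deficit},\\ \alpha_{P(u)}-\epsilon_l&\text{otherwise.}\end{cases}$$

By induction, $\alpha_{P(u)}$ and $\alpha_{Q(u)}$ lie within $\epsilon_l/2$ of one, and $\alpha_u$ lies within $3\epsilon_l/2$ of one. Hence $0\le\alpha\le h$.

Of the two arc constraints associated with $u$, one is tight. Their left-hand sides sum to $\alpha_{P(u)}-\alpha_{Q(u)}\le\epsilon_l$, so the other also holds. The two remaining shipping arcs satisfy (3) as well, and every arc carrying flow is tight. ∎

## 4. Applications

### 4.1. A given network

**Proposition 4.** *Let $o$ be an undominated node of a two-way network.*

1. *If $\rho<h_o$, then $E_\infty(o)=\Omega(1)$, however large the network is.*
2. *If $\rho>h_o$, and either $\beta=1$ or $\beta<(d+1)/2$, then*
$$E_\infty(o)=O(m^{-\beta/d}),$$
*with $m$ as in (4).*

*Proof of item 1.* Fix $\varphi\in\mathcal H^\beta$ that is positive and not affine on the cube. A rule with error below $\min\varphi$ stocks $o$ in every context. Then $\alpha_o=h_o$, and $\alpha_b\ge h_o-\operatorname{dist}(b,o)>0$ for all $b$. Nothing is disposed of, so total stock equals total forecast, which is affine in $\xi$. The error is therefore at least the uniform distance from $\varphi$ to the affine functions. ∎

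Item 2 is proved in Appendix A.

Together with the case studied in [1], this identifies three regimes. If a single leg costs more than any placement, BL gives a rectified linear rule. If the whole network lies within shipping distance $h_o$ of the store, BL cannot approximate general rules. If legs are cheap but the network extends well beyond that distance, BL approximates every Lipschitz rule.

### 4.2. Limits for all networks

Let $\kappa$ be the number of nonempty connected node sets, so that $n\le\kappa\le2^n$. If $h$ and $g$ are integers in some monetary unit, let $C$ bound them. Otherwise, let $C=\infty$.

**Proposition 5.** *For every network satisfying (U) and every node $o$,*

$$E_M(o)=\Omega\big((n\lambda)^{-\beta/d}\big),\qquad \lambda=\log_2\min\{\kappa,\ nM,\ nC\}.$$

*Proof.* Divide the cube into $N=G^d$ equal cells, with centers $\xi_i$. Place a smooth bump of height $\eta=\Theta(G^{-\beta})$ in each cell, low enough that every sum of distinct bumps belongs to $\mathcal H^\beta$.

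Suppose $E_M(o)<\eta/3$. We obtain $2^N$ matrices whose vectors $(z_o(Wx_i))_{i\le N}$ realize all sign patterns relative to $\eta/2$. Any two of these vectors differ by more than $\eta/3$ in some coordinate.

Put $q=n(d+1)$, and recall that $T$ affine forms on $\mathbb R^q$ have at most $(2T+1)^q$ sign vectors. We count the matrices in three ways.

*Topology.* Fix the signs of the $N\kappa$ forms $(Wx_i)(S)$ with $S$ connected. By Proposition 1, every $z_o(Wx_i)$ is then linear in $W$. Hence

$$2^N\le(2N\kappa+1)^q(2N+1)^q.$$

*Range of the forecasts.* The entries of $W$ lie in $[-2M,2M]$. By item 3 of Proposition 1, any two of our matrices differ by more than $\eta/(3q)$ in some entry. Hence

$$2^N\le(1+12Mq/\eta)^q.$$

*Precision of the costs.* For each $W$ and $i$, choose an optimal vertex $\alpha^i$ of (3) at $Wx_i$. Its entries are integers in $[0,C]$. The matrix $\Gamma=\sum_i\alpha^i(2Gx_i)^T$ therefore has integer entries in $[0,2GNC]$.

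Suppose $W$ and $W'$ give the same $\Gamma$. Then the prices chosen for $W$ attain the optimal total dual value at $W'$, namely $\langle W',\Gamma\rangle/(2G)$. No term can exceed its own optimum, so each $\alpha^i$ is optimal at $W'x_i$. Thus all $z_o(Wx_i)$ are linear in $W$ once $\Gamma$ is fixed, and

$$2^N\le(2GNC+1)^q(2N+1)^q.$$

The three counts give $N=O(n(\lambda+\log N))$. Since $\lambda\ge\log_2n$, this fails when $N$ is a sufficiently large constant multiple of $n\lambda$. For such $N$ we must have $E_M(o)\ge\eta/3$. ∎

As an example, take a line of $n$ nodes with unit shipping costs, placement costs close to $n/2$, and the store at one end. Then $m=\Theta(n)$ and $\kappa\le n^2$. The error for Lipschitz rules lies between $\Omega((n\log n)^{-1/d})$ and $O(n^{-1/d})$. The exponent in Proposition 4 is therefore optimal.

### 4.3. The best network

**Proposition 6.** *For every $\beta>0$ and $d\ge1$ there is $c_0$ such that the following holds whenever $n\ge c_0$ and $M,C\ge n^{c_0}$. Among $n$-node networks satisfying (U) with integer costs at most $C$, the infimum of $E_M(o)$ is*

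$$\Theta\Big(\big(n\min\{n,\ \log M,\ \log C\}\big)^{-\beta/d}\Big).$$

*This order is attained with at most $2n$ arcs.*

The lower bound is Proposition 5, and the construction is given in Appendix B. We draw three consequences.

First, when $M$ and $C$ are unrestricted, the error is $\Theta(n^{-2\beta/d})$. A linear forecast with $n(d+1)$ coefficients then matches the optimal rate of deep ReLU networks with the same order of weights.

Second, the big-M constant is a modeling choice as well as a numerical one. On the best networks, raising $M$ from polynomial to exponential in $n$ improves the error from $(n\log n)^{-\beta/d}$ to $n^{-2\beta/d}$. The gain requires equally precise costs, since only the smaller of $\log M$ and $\log C$ counts.

Third, uniqueness of the lower-level solution does not prevent memorization. Step 2 of Appendix B, with one feature and $K=B$, reproduces any binary demands at the store over $N=4^j$ equally spaced contexts, using $O(\sqrt N)$ nodes. BL then attains the perfect-information cost in sample with only $O(\sqrt N)$ parameters.

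## 5. Illustrative example

Consider a line with nodes $0,\dots,5$ and unit shipping costs in both directions. Let $h_b=2.5+b/100$, so that (U) holds. With a single feature, forecast

$$\hat y=\big(1,\ \ \xi-1,\ \ 1-2\xi,\ \ \xi-\tfrac14,\ \ \tfrac14,\ \ -1\big).$$

This is the forecast in the proof of Proposition 2 for $(t_1,\dots,t_5)=(1,\xi,1-\xi,\tfrac34,1)$. The line is too short for the hypothesis $m\ge4$, but the same certificate works.

Let $\zeta$ be the median of $t_2,t_3,t_4$. Assign $s_k=1,\tfrac12,-1$ to the largest, the median and the smallest of these, and put $s_1=s_5=1$. The prices start at $2.5$, remain in $[0,2.5]$ and end at zero. Hence only node $0$ is stocked, and

$$z_0=\min\big\{\tfrac34,\ \max\{\xi,1-\xi\}\big\}.$$

| $\xi$ | 0 | 0.25 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|
| Forecast at the store | 1 | 1 | 1 | 1 | 1 |
| Total forecast | 0 | 0 | 0 | 0 | 0 |
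| Stock at the store | 0.75 | 0.75 | 0.50 | 0.75 | 0.75 |

*Table 1. Forecasts and decisions in the illustrative example.*

Neither the forecast at the store nor the total forecast depends on the context. The resulting rule is nevertheless neither monotone nor convex.

## 6. Conclusions

The lower-level problem of the bilevel approach is a substantial part of the statistical model. On two-way networks with long routes and cheap legs, it turns a linear forecast into a universal approximator. Over all networks, the best accuracy is determined up to constants by the number of nodes, the range of the forecasts and the precision of the costs.

These results describe the available rules, and they do not show that the best one can be found efficiently. They concern targets that stock one node, with the other nodes doing the computation. The networks of Proposition 6 are specially constructed, whereas Proposition 4 applies to given ones. It remains open to remove the logarithmic gap on a line, and to determine the accuracy when several nearby stores follow nonlinear rules at once.

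## Appendix A. Approximation along a route

We prove item 2 of Proposition 4. We may assume that $m$ is large, since $W=0$ has error at most one. Normalize $\bar g=1$.

Let $s$ be the largest power of two not exceeding $m/16$. Form the middle piece from $2s$ consecutive bundles of legs, each of total cost $w_k\in[1,2)$. Its length is below $4s\le\Delta/4$. All legs of a bundle will receive the same affine function. Put

$$\varepsilon=s^{-1/d},\qquad \chi=\frac12-\frac1{2d}.$$

**Step 1: an average of signs.** Multiply $\varphi$ by a fixed smooth cutoff equal to one on the cube. Convolve the result, at scale $\varepsilon$, with a real kernel whose Fourier transform is smooth, compactly supported and equal to one near the origin. The standard Jackson and Bernstein estimates give a Schwartz function $F$ with

$$|F-\varphi|=O(\varepsilon^\beta)\ \text{ on the cube},\qquad \|F\|_{H^{(d+1)/2}}=O\big(\varepsilon^{\beta-(d+1)/2}\big).$$

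For $\beta=d=1$, the second bound holds because compactly supported Lipschitz functions belong to $H^1$.

Fourier inversion in polar coordinates gives

$$F(\xi)=\int_{S^{d-1}}F_\omega(\omega^T\xi)\,d\omega,\qquad F_\omega(t)=\frac{1}{2(2\pi)^d}\int_{\mathbb R}\hat F(\tau\omega)|\tau|^{d-1}e^{i\tau t}\,d\tau.$$

By Plancherel's theorem, $\int\|F_\omega\|_{H^1}^2\,d\omega=O(\|F\|^2_{H^{(d+1)/2}})$. Moreover, for $|t|\le\sqrt d$,

$$F_\omega(t)=\frac{F_\omega(\sqrt d)+F_\omega(-\sqrt d)}2+\frac12\int_{-\sqrt d}^{\sqrt d}F_\omega'(b)\operatorname{sign}(t-b)\,db.$$

The constant term is an integral of the same kind over $b\in[-\sqrt d-1,-\sqrt d)$. By the Cauchy–Schwarz and Sobolev inequalities, $F$ is therefore an integral of the functions $\operatorname{sign}(\omega^T\xi-b)$ against a signed density of total variation $O(\|F\|_{H^{(d+1)/2}})$.

Reverse the orientation wherever the density is negative, and pad with a density symmetric under reversal. We obtain a random affine function $\ell(\xi)=\omega^T\xi-b$, whose law has a density, such that on the cube

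$$F(\xi)=V\,\mathbb E\operatorname{sign}\ell(\xi),\qquad 4\|F\|_\infty\le V=\Theta\big(\varepsilon^{\beta-(d+1)/2}\big).$$

**Step 2: discretization with the given weights.** Let $T_1$ be the total weight of the first $s$ bundles. We claim that there are affine functions $\ell_1,\dots,\ell_s$, at most $2d$ of which vanish at any point, such that uniformly on the cube

$$\sum_{k\le s}w_k\operatorname{sign}\ell_k(\xi)=\frac{T_1}{V}F(\xi)+O(s^\chi). \tag{6}$$

For $d=1$, list the pairs $(\omega,b)$ along two consecutive copies of an interval. Choose $\ell_k$ at the quantile $(w_1+\dots+w_k)/T_1$. Each event $\{\ell(\xi)>0\}$ consists of at most two intervals, so the error is $O(1)$.

For $d\ge2$, we use Matoušek's theorem [24]: a set system on $u$ points whose primal shatter function is $O(t^d)$ has a two-coloring of discrepancy $O(u^{1/2-1/(2d)})$. It applies to the sets $\{\ell:\ell(\xi)>0\}$, because $t$ affine functions have at most $(2t+1)^d$ sign vectors. By including the ground set and recoloring $O(u^\chi)$ points, we can make the two color classes equal in size.

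Start with a sample from the law of $\ell$ whose size is a large power of two. By the Vapnik–Chervonenkis theorem, we can choose it so that all frequencies are within $1/s$ of the probabilities. Almost surely, no $d+1$ of its functions vanish at a common point.

Halve the sample repeatedly until $s$ functions remain. Then continue halving both parts, down to singletons, which orders these $s$ functions. A halving to size $u$ changes frequencies by $O(u^{\chi-1})$, and these changes sum geometrically. Each dyadic block of size $u\le s$ thus has counting error $O(u^\chi)$.

Every prefix of the ordering is a union of blocks of distinct sizes. Since $\chi>0$, its error is $O(s^\chi)$. Assign the weights in decreasing order. Summation by parts now gives (6).

**Step 3: solving the median equation.** Let $T_2$ be the total weight of the other $s$ bundles, and put $R=VT_2/T_1\ge V/2$. Partition $[-R,R]$ into intervals with lengths proportional to their weights, and let $t_k$ be the midpoints. For $|\zeta|\le R$, these bundles contribute $-T_2\zeta/R+O(1)$ to (5).

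For the first $s$ bundles, set $t_k=\Lambda\ell_k$. If $\Lambda$ is large, compactness shows that at each point of the cube at most $2d$ of them satisfy $|t_k|\le R$. For all the others, $t_k-\zeta$ has the sign of $\ell_k$. By (6), for $|\zeta|\le R$, every element of the sum in (5) equals

$$\frac{T_1}{V}\big(F(\xi)-\zeta\big)+O(s^\chi).$$

The sum is a nonincreasing step function of $\zeta$ with its jumps filled in. Also $0\le\theta<1$, $|F|\le R/2$ and $T_1\ge s$. For large $s$, equation (5) therefore has a solution with

$$|\zeta-F(\xi)|=O(Vs^{\chi-1})=O(\varepsilon^\beta).$$

Adding a constant to all $t_k$ adds it to $\zeta$. Since $\varphi\ge0$, a shift of $O(\varepsilon^\beta)$ makes $\zeta$ nonnegative. Proposition 2 implements this rule, and $\varepsilon^\beta=O(m^{-\beta/d})$. ∎

## Appendix B. Construction of the best network

We build a split circuit whose wiring does not depend on $\varphi$, and then apply Proposition 3. The following operations are available.

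*Linear combinations.* Multiplying all biases of a circuit by a positive constant multiplies its output by that constant. We can therefore combine the outputs of disjoint circuits linearly. Whenever an output is needed twice, we use two copies of its circuit.

*Elementary functions.* One gate computes $|t|=t^++t^-$. The product of $j$ bits is the positive part of their sum minus $j-1$. The product of a bit $b$ and a number $t\in[0,1]$ is $(t+b-1)^+$. Since $\max\{t,t'\}=(t-t')^++t'$, a median of $2d+1$ outputs needs $O(1)$ copies and gates.

*Slices.* Write $[t]_a^b=\min\{\max\{t,a\},b\}-a$. From a single signal $t$ we can obtain its slices over $j$ intervals with disjoint interiors, using $O(j)$ gates and depth $O(\log(2j))$. Indeed, a gate receiving $t-a$ provides both $\max\{t,a\}$ and $\min\{t,a\}$. Split at the middle endpoint and recurse on each side. The endpoints enter only through the biases.

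Fix an integer $L\ge1$ and put $\gamma=2^{-L}/(4d+4)$. Let $u$ be an affine function of $\xi$ with values in $[0,1]^d$. Call $u$ *regular* if each coordinate is at distance at least $\gamma$ from $2^{-L}\mathbb Z$. Steps 1–3 are required to be correct only at regular points.

**Step 1: binary digits.** To compute digit $l\le L$ of $u_i$, start from $t_0=2^lu_i+\tfrac12$. Apply $t\mapsto|t-2^j|$ for $j=l,l-1,\dots,0$. The result is $t=1-\operatorname{dist}(t_0,2\mathbb Z)$.

The digit is one exactly when $t>\tfrac12$, and regularity gives $|t-\tfrac12|\ge\gamma$. The digit therefore equals $\gamma^{-1}[t]_{1/2}^{1/2+\gamma}$. This circuit has $O(L)$ gates and magnitude $2^{O(L)}$.

**Step 2: tables.** Let $K$ and $B$ be powers of two. Consider a binary table $T(k,i)$, with $0\le k<K$ and $1\le i\le B$, addressed by at most $dL$ digits of $u$. The address signals $k$ and $i$ are affine combinations of those digits.

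Encode row $k$ as $\vartheta_k=\sum_{l=1}^BT(k,l)4^l$, and put $\Lambda=4^{B+1}\ge2\max_k\vartheta_k$. Slices of the single signal $\Lambda k$ retrieve the row:

$$\vartheta_k=\vartheta_0+\sum_{j=1}^{K-1}\Big([\Lambda k]_{\Lambda j-\vartheta_j}^{\Lambda j}-[\Lambda k]_{\Lambda(j-1)}^{\Lambda(j-1)+\vartheta_{j-1}}\Big).$$

We next decode the row without copying it. Let $t_l=\sum_{j\le l}T(k,j)4^j$, so that $t_B=\vartheta_k$. With $a=4^l/3\ge1$, we have $t_l=t_{l-1}+3a\,T(k,l)$ and $0\le t_{l-1}<a$. Hence

$$T(k,l)=[t_l]_{2a}^{2a+1},\qquad t_{l-1}=[t_l]_0^a-[t_l]_a^{2a}+[t_l]_{3a}^{4a}.$$

The four intervals have disjoint interiors. Thus $O(B)$ gates produce all $B$ bits as separate signals.

Finally, $[2i]_{2l-1}^{2l}-[2i]_{2l}^{2l+1}$ is the indicator of $i=l$. Multiply it by $T(k,l)$ and sum over $l$.

The circuit for $T(k,i)$ has $O(K+B+L^2)$ gates, depth $O(B+L)$ and magnitude $2^{O(B+L)}$. Only its biases depend on the table.

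**Step 3: smooth functions.** Let $\psi$ have $\beta$-Hölder norm $O(1)$. Fix $J\ge1$ and take $L=\lceil(1+\beta)J\rceil$. Starting from $\psi_{-1}=0$, define piecewise polynomials $\psi_0,\dots,\psi_J$ of degree at most $\lceil\beta\rceil-1$ as follows.

On a dyadic cube $Q$ of side $2^{-j}$, let $v\in[0,1)^d$ be the coordinatewise fractional part of $2^ju$. Let $P_Q$ be the Taylor polynomial of $\psi$ of that degree at the lowest corner of $Q$. Expand $2^{j\beta}(P_Q-\psi_{j-1})$ in the monomials $v^\nu$, round the coefficients to integers $t_{Q,\nu}$, and set

$$\psi_j=\psi_{j-1}+2^{-j\beta}\sum_\nu t_{Q,\nu}v^\nu\quad\text{on }Q.$$

The Taylor remainder and the rounding error give $|\psi-\psi_j|=O(2^{-j\beta})$, uniformly in $j$. The polynomial being rounded at each level is consequently $O(1)$ on the unit cube. By equivalence of norms, $t_{Q,\nu}=O(1)$.

Write these integers as differences of sums of $O(1)$ bits. Level $j$ then consists of $O(1)$ terms

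$$\pm2^{-j\beta}\,T(Q)\,v^\nu,$$

where $T$ is a binary table with $2^{jd}$ entries. The signs and exponents do not depend on $\psi$.

Truncate $v$ after digit $L$ of $u$. This changes $\psi_J$ by $O(2^{J-L})=O(2^{-J\beta})$. Each truncated monomial lies in $[0,1]$ and is a fixed linear combination of $L^{O(1)}$ products of digits. One further gate multiplies it by $T(Q)$.

Given a power of two $B$, use rows of length $\min\{B,2^{\lfloor jd/2\rfloor}\}$ at level $j$. Summing over the levels, we obtain a circuit with

$$O\big(2^{Jd}/B+2^{Jd/2}\big)+L^{O(1)} \tag{7}$$

gates, depth $O(B+L)$ and magnitude $2^{O(B+L)}$. Its error at regular points is $O(2^{-J\beta})$.

**Step 4: all contexts.** For $j=0,\dots,2d$, let

$$u^{(j)}=\frac\xi2+\frac{j\,2^{-L}}{2d+1}\mathbf 1.$$

Apply Step 3 to $\varphi$ written as a function of $u^{(j)}$. Distinct shifts differ by more than $2\gamma$ modulo $2^{-L}$, so each coordinate violates regularity for at most one $j$. At every context, at least $d+1$ of the $2d+1$ circuits are accurate, and hence so is their median. Taking its positive part does not increase the error, because $\varphi\ge0$.

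**Step 5: parameters.** Put $\lambda=\min\{n,\log_2M,\log_2C\}$, and let $c_1>0$ be a small constant. Let $B$ be the largest power of two not exceeding $c_1\lambda$. Let $J$ be the largest integer with $2^{Jd}\le c_1nB$.

Then $L=O(\log n)$, and (7) is $O(c_1n)+(\log n)^{O(1)}$. The depth and the logarithm of the magnitude are $O(c_1\lambda+\log n)$. Choose first $c_1$ small and then $c_0$ large. The number of gates $s$, the depth $D$ and the magnitude $\mu$ then satisfy

$$2s+3\le n,\qquad 6n4^D\le C,\qquad 2(s+2)\mu\le M.$$

Proposition 3 provides one network that serves every $\varphi\in\mathcal H^\beta$, with error $O(2^{-J\beta})=O((n\lambda)^{-\beta/d})$. ∎
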